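# A Limit Theorem for the Robbins–Monro Approximation with a Rough Regression Function

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $M$ be a real function with a single root, which we place at $0$. The procedure of Robbins and Monro ([1]) looks for this root by the recursion

$$X_{n+1}=X_n-\frac1n\bigl(M(X_n)+Y_n\bigr)\qquad(n=1,2,\dots),\tag{1}$$

where $X_1$ is a real number and $Y_n$ is the error of the $n$-th measurement. Blum ([2]) gave conditions under which $X_n\to0$ almost surely. Put $\alpha=M'(0)$, and let $\sigma^2$ be the variance of the error at the root. For $\alpha>\frac12$ the sequence $\sqrt nX_n$ is asymptotically normal (Chung [3], Sacks [4]). No smoothness beyond the existence of $M'(0)$ is needed for this ([5], Theorem 2.3).

For $0<\alpha<\frac12$, Major and Révész ([6]) showed that $n^\alpha X_n$ has an almost sure limit $Z$ and that

$$\sqrt n\Bigl(X_n-\sum_{1\le j\le1/(2\alpha)}c_jZ^jn^{-j\alpha}\Bigr)\to\mathcal N\Bigl(0,\frac{\sigma^2}{1-2\alpha}\Bigr).\tag{2}$$

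They use about $1/(2\alpha)$ derivatives of $M$, and at least two. Maulik, Roy and Sadhukhan ([7]) computed the coefficients and added a law of the iterated logarithm, using at least $1/(2\alpha)$ derivatives. Zhang ([5]) treated the first term in any dimension, and showed that differentiability at the root is not enough even for this term. For $\alpha=0$ rates of convergence are known ([8]). The fluctuations in that case are left aside in [9] and are posed, for elephant random walks, as Open Problem 2.13 in [7].

We show that the normal limit in (2) needs no derivative other than $M'(0)$, provided that the polynomial is replaced by a quantile of $X_n$, taken at one random level. We prove this in two situations:

* $M$ is merely measurable, and the errors have sufficiently regular densities;
* $M$ is monotone, or satisfies a weaker bound on its variation, and the errors satisfy only the conditions of [6].

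The case $\alpha=0$ is included under a mild local condition. In the second situation the centring may be taken to be a solution of $y'=-M(y)$. Examples show that in the first situation this can be false, and that without either hypothesis the theorem can fail. We do not treat $\alpha=\frac12$.

Three ideas are borrowed. Following a stochastic approximation by a single deterministic orbit is due to Benaïm and Hirsch ([10], [11]), who consider regular vector fields. Removing a measurable drift by a change of scale is Zvonkin's idea for diffusions ([12]). Excluding atoms by a conditional central limit theorem is familiar from urn models ([13]).

## 2. Results

Put $\mathcal F_n=\sigma(Y_1,\dots,Y_{n-1})$. The following four conditions are assumed throughout.

**Condition 1.** Given $\mathcal F_n$, the error $Y_n$ has law $H(\cdot\mid X_n)$, where $H$ is a Markov kernel. The law $H(\cdot\mid x)$ has mean $0$, and its variance $\sigma^2(x)$ is bounded in $x$.

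**Condition 2.** $M$ is a Borel function, $M(0)=0$, $xM(x)>0$ for $x\ne0$, and $|M(x)|\le C(1+|x|)$. On each compact set not containing $0$, $|M|$ is bounded away from zero.

These are Blum's conditions, so $X_n\to0$ almost surely.

**Condition 3.** $\sigma^2(x)\to\sigma^2(0)=\sigma^2>0$ as $x\to0$, and

$$\lim_{A\to\infty}\ \lim_{\varepsilon\to0}\ \sup_{|x|\le\varepsilon}\int_{|t|>A}t^2H(dt\mid x)=0.$$

**Condition 4.** $M'(0)=\alpha$ exists and $0\le\alpha<\frac12$. If $\alpha=0$, we also require

$$M(y)-M(x)=\alpha(y-x)+o\bigl(|y-x|+|M(x)|\bigr)\qquad(x,y\to0).\tag{3}$$

For $\alpha>0$, relation (3) follows from $M(x)=\alpha x+o(x)$. For $\alpha=0$, it holds whenever $M$ is asymptotically equivalent at $0$ to a $C^1$ function. Examples are $M(x)\sim|x|^p\operatorname{sgn}x$ with $p>1$, and $M(x)\sim e^{-1/|x|}\operatorname{sgn}x$.

We shall need just one of the next two conditions.

**Condition A.** The total variation of $M$ on $[x-|M(x)|,\,x+|M(x)|]$ is $O(|M(x)|)$ as $x\to0$.

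**Condition B.** For $x$ near $0$, $H(\cdot\mid x)$ has a density $f_x$ of bounded variation. The integrals $\int(1+|t|)\,|df_x(t)|$ are bounded, and $f_x\to f_0$ in $L^1$ as $x\to0$.

Condition A holds if $M$ is Lipschitz near $0$. By (3), it also holds if $M$ is monotone near $0$, with or without jumps. Condition B does not involve $M$. It holds, for instance, for independent errors with a common bounded unimodal density.

Let $F_n$ be the distribution function of $X_n$, and let $Q_n(u)=\inf\{x:F_n(x)\ge u\}$. Put

$$R_n=n^{-\alpha}\sum_{k=n}^\infty k^{\alpha-1}Y_k,\qquad s^2=\frac{\sigma^2}{1-2\alpha}.$$

**Theorem 1.** *Suppose that Conditions 1–4 hold, together with A or B. Then $F_n(X_n)$ converges almost surely to a random variable $U$, uniform on $(0,1)$, and*

$$X_n=Q_n(U)+R_n+o_P(n^{-1/2}).\tag{4}$$

*The pair $\bigl(U,\ \sqrt n(X_n-Q_n(U))\bigr)$ converges in law to a pair of independent variables, the second of which is $\mathcal N(0,s^2)$.*

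Under Condition A the centring can be computed from $M$. For $x\neq0$ put

$$\Phi(x)=\int_x^{\operatorname{sgn}x}\frac{du}{M(u)}.$$

**Theorem 2.** *Suppose that Conditions 1–4 and A hold. Almost surely, $X_n$ is eventually nonzero and of constant sign, and $\Phi(X_n)-\log n$ has a finite limit $\tau$. For large $n$, let $y_n$ be the point of that sign with $\Phi(y_n)=\log n+\tau$. Then $Q_n(U)$ may be replaced by $y_n$ in Theorem 1.*

To see how this contains (2), suppose that $\alpha>0$ and that $M''(0)$ exists. Then $M$ is Lipschitz near $0$. On each half-line, the function

$$\Psi(x)=x\exp\int_0^x\Bigl(\frac\alpha{M(t)}-\frac1t\Bigr)dt$$

is a constant multiple of $e^{-\alpha\Phi}$. Hence $y_n=\Psi^{-1}(Zn^{-\alpha})$ with $Z\ne0$. If $M$ has enough derivatives, Taylor's formula for $\Psi^{-1}$ gives (2).

As an example with $\alpha=0$, let $M(x)=x^3$ on $[-1,1]$. Then $y_n=\pm(2\log n+2\tau+1)^{-1/2}$ and $\sqrt n(X_n-y_n)\to\mathcal N(0,\sigma^2)$.

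Theorem 2 has no counterpart under Condition B.

**Theorem 3.** *Let $0<\alpha<\frac12$, and let the errors be independent and standard normal. There is a continuous $M$, infinitely differentiable off the origin and satisfying Conditions 2 and 4, such that almost surely*

$$\sqrt n\,|X_n-y(\log n)|\to\infty\quad\text{for every solution }y\text{ of }y'=-M(y).$$

Finally, Conditions 1–4 alone do not suffice for Theorem 1.

**Theorem 4.** *Let $0<\alpha<\frac12$, and let the errors be independent and uniform on $\{-1,1\}$. There are $X_1$ and $M$, satisfying Conditions 2 and 4, with the following property. The sequence $F_n(X_n)$ converges almost surely to a uniform variable $U$, but there are no Borel functions $g_n$ for which $\sqrt n(X_n-g_n(U))$ is bounded in probability.*

## 3. Lemmas

The letter $C$ denotes constants that may change from line to line. Put

$$S_{N,n}=n^{-\alpha}\sum_{k=N}^{n-1}k^{\alpha-1}Y_k=(N/n)^\alpha R_N-R_n.$$

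We begin with two standard facts.

**Lemma 1** (Wiener; see [14]). *If $p\in L^1(\mathbb R)$ and $1+\hat p$ has no real zero, then $(1+\hat p)(1+\hat p_1)=1$ for some $p_1\in L^1(\mathbb R)$.*

**Lemma 2.** *Let $N\le n$, $N\to\infty$ and $n/N\to\lambda<\infty$. The conditional laws of $\sqrt nS_{N,n}$ and $\sqrt n(S_{N,n}+R_n)$ given $\mathcal F_N$ have uniformly bounded second moments. They converge weakly, in probability, to $\mathcal N(0,s^2(\lambda^{1-2\alpha}-1))$ and $\mathcal N(0,s^2\lambda^{1-2\alpha})$ respectively.*

*Proof.* The moment bound follows from Condition 1. By Condition 3 and $X_k\to0$, the sums of conditional variances converge almost surely to the stated constants, and the conditional Lindeberg condition holds. These are the hypotheses of the martingale central limit theorem ([15], Corollary 3.1). They remain valid under $P(\cdot\mid A_N)$ whenever $A_N\in\mathcal F_N$ and $\inf P(A_N)>0$. This gives the conditional statement. ∎

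The remaining lemmas describe the process on a block $N\le n\le N'=\lfloor(1+\delta)N\rfloor$. Maxima over $n$ or $k$ refer to this block. We have $|M(u)|\le C_0|u|$ for all $u$, with some $C_0\geq1$, and we fix $\delta>0$ with $C_0\delta\le\frac14$. Under Condition B, one more upper bound on $\delta$, depending only on $f_0$, is imposed in Lemma 5.

Put $S_N^*=\max_n|\sum_{k=N}^{n-1}Y_k/k|$. Doob's inequality and partial summation give

$$E\bigl((S_N^*)^2\mid\mathcal F_N\bigr)\le C/N,\qquad\max_n|S_{N,n}|\le2S_N^*.\tag{5}$$

On each half-line, $\Phi$ is locally bi-Lipschitz and tends to $+\infty$ at $0$. For $t\ge0$, let $\theta_t(x)$ be the point with the sign of $x$ for which $\Phi(\theta_t(x))=\Phi(x)+t$, and put $\theta_t(0)=0$. Thus $\theta$ is the flow of $y'=-M(y)$.

In Lemmas 3–6, the pair $(N,x)$ runs through a sequence with $N\to\infty$ and $x\to0$, and $m=M(x)$. The process is started at time $N$ from a point $y$ with $|y-x|\le N^{-1/2}$. All estimates are uniform in $y$. We write $o_1(r)$ for variables $\xi_n$ such that $E\max_n|\xi_n|=o(r)$.

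**Lemma 3.** *Put $r=|m|+N^{-1/2}$ and $a_n=x-m\int_0^{\log(n/N)}e^{-\alpha t}dt$. Then*

$$\max_n|X_n-x|\le C(r+S_N^*),\tag{6}$$

$$X_n=a_n+(N/n)^\alpha(y-x)-S_{N,n}+o_1(r),\tag{7}$$

*and, uniformly in $n$,*

$$\theta_{\log(n/N)}(x)=a_n+o(|m|),\qquad M(\theta_{\log(n/N)}(x))=m\bigl((N/n)^\alpha+o(1)\bigr).\tag{8}$$

*Proof.* Write $M(u)=m+\alpha(u-x)+\Gamma(u)$. By (3) and Condition 2, $|\Gamma(u)|\le C(|m|+|u-x|)$ for all $u$. Gronwall's inequality gives (6).

Given $\eta>0$, the constant in the bound for $\Gamma$ can be replaced by $\eta$ when $|u|,|x|\le\varepsilon(\eta)$. By (6), the process can leave $[-\varepsilon,\varepsilon]$ only if $S_N^*$ exceeds a positive constant. So (5) gives $E\max_k|\Gamma(X_k)|\le C\eta r+O(1/N)$, and therefore $\Gamma(X_k)=o_1(r)$. Now solve the linear recursion for $X_k-x$, using

$$\prod_{j=k+1}^{n-1}(1-\alpha/j)=(k/n)^\alpha\bigl(1+O(1/N)\bigr).$$

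This yields (7). The same argument for the differential equation gives the first part of (8), and (3) gives the second. ∎

We have to improve the error in (7) to $o_1(N^{-1/2})$. In Lemmas 4 and 5 we therefore suppose that $m>0$ and $m\sqrt N\to\infty$.

Let $J=[x-2\delta m,x+2\delta m]$, and let $\kappa u$ be the point of $J$ nearest to $u$. The *frozen chain* is the process (1) with $M(u)$ and $H(\cdot\mid u)$ replaced by $\tilde M(u)=M(\kappa u)$ and $H(\cdot\mid\kappa u)$. We keep the letters $X_k,Y_k$ for it. We put $W_k=\tilde M(X_k)+Y_k$ and denote the transition operator at time $k$ by $P_k$.

By (3), uniformly in $u$,

$$\tilde M(u)=m\bigl(v(u)+o(1)\bigr),\qquad v(u)=1+\alpha(\kappa u-x)/m.\tag{9}$$

Here $|v-1|\le\delta\le\frac14$, and $v$ has Lipschitz constant at most $1/m$. We may assume that $m/2\le\tilde M\le3m/2$. Put

$$\phi(u)=\int_x^u\frac{dt}{v(t)},\qquad[g]=\sup_{u,u'}\frac{|g(u)-g(u')|}{|u-u'|+1/N}.$$

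We call Borel functions $\phi_N,\dots,\phi_{N'}$, not depending on $y$, a *corrected scale* if

$$\max_k[\phi_k-\phi]=o(1),\qquad\max_{k<N'}[\phi_{k+1}-\phi_k]=o(1/N),\tag{10}$$

$$E\sum_{k=N}^{N'-1}\Bigl|P_k\phi_k(X_k)-\phi_k(X_k)+\frac mk\Bigr|=o(N^{-1/2}).\tag{11}$$

**Lemma 4.** *Under Condition A there is a corrected scale $\phi_k=\psi$, independent of $k$, such that $\psi(u)=\int_x^um/\tilde M+o(N^{-1/2})$ uniformly in $u$.*

*Proof.* The function $g=m/\tilde M$ has total variation at most $C$. So there is a measure $\nu$ of mass at most $C$ with $|g(u)-g(u')|\le\nu([u,u'])$ for $u\le u'$.

Choose $\rho=o(N^{-1/2})$ such that $Nm\rho\to\infty$ and

$$b:=\sup_uE\bigl(|W_k|1_{\{|W_k|>N\rho\}}\mid X_k=u\bigr)=o(N^{-1/2}).$$

By Condition 3, the last two requirements hold for $\rho=\varepsilon N^{-1/2}$ with fixed $\varepsilon$. Hence they also hold if $\varepsilon\to0$ slowly enough. Put

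$$w(u)=\int e^{-|u-t|/\rho}\,\nu(dt).$$

Then $w\le C$, $\int w\le C\rho$ and $|w'|\le w/\rho$. In particular, $w(u')\le e\,w(u)$ for $|u'-u|\le\rho$.

Let $G$ have a Lipschitz derivative, with $|G'|\le C$ and $|G''|\le Cw/\rho$. Use Taylor's formula when $|W_k|\le N\rho$, and the bound on $G'$ otherwise. This gives

$$\Bigl|P_kG-G+\frac{\tilde MG'}k\Bigr|\le\frac Ck\Bigl(\frac w{N\rho}+b\Bigr).\tag{12}$$

First take $G'=w$, and sum the expectations along the chain. We have $1/(N\rho)=o(m)$, and the oscillation of $G$ is at most $C\rho$. Therefore

$$m\,E\sum_{k=N}^{N'-1}\frac{w(X_k)}k\le C(\rho+b)=o(N^{-1/2}).\tag{13}$$

Now define $\psi(x)=0$ and $\psi'(u)=\rho^{-1}\int_u^{u+\rho}g$. Then $|\psi'-g|\le ew$ and $|\psi''|\le ew/\rho$. Inequality (12) with $G=\psi$ gives

$$|P_k\psi-\psi+m/k|\le C(mw+b)/k,$$

so (11) follows from (13). By (9) and $\rho=o(m)$, we have $\psi'=1/v+o(1)$ uniformly, which gives (10). The last assertion follows from $\int|\psi'-g|\le C\rho$. ∎

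**Lemma 5.** *Under Condition B, if $\delta$ is small enough, there is a corrected scale with $P_k\phi_k=\phi_k-m/k$.*

*Proof.* Put $h=1/k$ and $\gamma=\sigma^2/2$. Operators act on bounded Borel functions with the supremum norm. Let $q_u$ be the density of $W_k$ given $X_k=u$. Conditions B and 3, and the continuity of translation in $L^1$, give

$$\sup_u\int(1+z^2)\,|q_u-f_0|\,dz\to0,\qquad\sup_u\int|z|\,|dq_u(z)|\le C.\tag{14}$$

*Reduction to an integral equation.* For a function $q$, define

$$q^\#(z)=\int(t-z)^+q(t)\,dt\quad(z>0),\qquad q^\#(z)=\int(z-t)^+q(t)\,dt\quad(z<0).$$

Then $\int|q^\#|\le\frac12\int z^2|q|$. If $q\ge0$, then $q^\#$ is monotone on each half-line and $\int|z|\,|dq^\#|=\int q^\#=\frac12\int z^2q$. For $G$ with a Lipschitz derivative, Taylor's formula reads

$$P_kG(u)=G(u)-h\tilde M(u)G'(u)+h^2\int G''(u-hz)\,q_u^\#(z)\,dz.\tag{15}$$

Put $\ell=\gamma h/m$, and define

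$$A_hw(u)=w(u)+\int w(u-hz)(q_u^\#-q_u)(z)\,dz,\qquad K_hw(u)=\int_0^\infty e^{-t}w(u+\ell t)\,dt.$$

If $G(u)=\int_x^uK_hw$, then $G'$ is Lipschitz and $(K_hw-w)/\ell$ is a version of $G''$. With this version put

$$\chi(u)=G(u)-h^2G''(u)=\int_x^uK_hw-\frac{hm}\gamma(K_hw-w)(u).\tag{16}$$

By (15), $\chi-P_k\chi=h\tilde MG'-h^2A_hG''$ at every point. In other words,

$$\chi-P_k\chi=hm\,L_hw,\qquad L_h=\frac{\tilde M}mK_h+\gamma^{-1}A_h(I-K_h).\tag{17}$$

*Inversion of $L_h$.* Let $A_h^0$ be defined like $A_h$, with $f_0$ in place of $q_u$, and put $p=f_0^\#-f_0$. Since $f_0$ has mean zero,

$$1+\hat p(t)=(1-\hat f_0(t))(1+t^{-2})\quad(t\ne0),\qquad1+\hat p(0)=\gamma.$$

This function has no zero, because $|\hat f_0(t)|<1$ for $t\neq0$. By Lemma 1, $A_h^0$ has an inverse of norm at most $C_1=1+\int|p_1|$. We require $\gamma C_1\delta\le\frac12$. Now

$$L_h-\gamma^{-1}A_h^0=(\tilde M/m-1)K_h+(K_h-\gamma^{-1}A_h^0K_h)+\gamma^{-1}(A_h-A_h^0)(I-K_h).$$

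The first term has norm at most $\delta+o(1)$ by (9). The third has norm $o(1)$ by (14). Since $K_hw$ has Lipschitz constant at most $2\|w\|/\ell$, the second has norm at most

$$\frac2\gamma\int\min(1,m|z|/\gamma)\,|p(z)|\,dz,$$

which tends to $0$ with $m$. The Neumann series shows that $L_h$ is invertible and that $\|L_h^{-1}\|\le C$.

*Dependence on $h$.* For an integrable $q$ of bounded variation,

$$\int\Bigl|\frac1hq\Bigl(\frac zh\Bigr)-\frac1{h'}q\Bigl(\frac z{h'}\Bigr)\Bigr|dz\le\Bigl|\log\frac h{h'}\Bigr|\Bigl(\int|q|+\int|z|\,|dq|\Bigr).\tag{18}$$

For smooth $q$ this follows by differentiating in $\log h$, and in general by approximation. Take $h'=1/(k+1)$. Applying (18) to $q_u$, $q_u^\#$ and the exponential density, we find that $A_h-A_{h'}$, $K_h-K_{h'}$ and $L_h-L_{h'}$ have norm $O(1/N)$.

*The scale.* By (15), $P_k\phi-\phi=-hm+hm\,e_h$, where

$$e_h(u)=1-\frac{\tilde M(u)}{m\,v(u)}+\frac hm\int\phi''(u-hz)\,q_u^\#(z)\,dz.$$

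We have $|\phi''|\le C/m$ and $Nm^2\to\infty$. Thus (9) gives $\|e_h\|=o(1)$, and (18) gives $\|e_h-e_{h'}\|=o(1/N)$. Put $w_h=L_h^{-1}e_h$. Then $\|w_h\|=o(1)$, and

$$\|w_h-w_{h'}\|\le C\bigl(\|e_h-e_{h'}\|+\|L_h-L_{h'}\|\,\|w_{h'}\|\bigr)=o(1/N).$$

Let $\chi_k$ be the function (16) with $w=w_h$, and put $\phi_k=\phi+\chi_k$. By (17), $P_k\phi_k=\phi_k-m/k$. Finally, $[\int_x^{\,\cdot} g]\le\|g\|$ and $[g]\le2N\|g\|$ for every bounded $g$. Applied to the two terms of (16), these bounds give (10). ∎

We return to the original process and to an arbitrary sequence $(N,x)\to(\infty,0)$.

**Lemma 6.** *Under Condition A or B,*

$$X_n=c_n+(N/n)^\alpha(y-x)-S_{N,n}+o_1(N^{-1/2}),\tag{19}$$

*where $c_n=E(X_n\mid X_N=x)$. Under Condition A one may also take $c_n=\theta_{\log(n/N)}(x)$.*

*Proof.* Suppose that (19) holds with some numbers $c_n$ not depending on $y$. Taking expectations at $y=x$ shows that it then holds with $c_n=E(X_n\mid X_N=x)$.

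We may pass to subsequences. If $m\sqrt N$ is bounded, Lemma 3 gives both assertions. By symmetry, it remains to consider $m>0$ with $m\sqrt N\to\infty$.

*Passage to the frozen chain.* Let the original and the frozen chain coincide up to their first exit from $J$. Until then the total drift is at most $3\delta m/2$. So an exit forces $S_N^*\ge\delta m/4$ for both chains. By (5) and (6), their values of $X_n$ and of $S_{N,n}$ differ by quantities whose maximum has expectation $O(1/(Nm))=o(N^{-1/2})$. We may therefore work with the frozen chain.

Since $v(a_n)=(N/n)^\alpha$, relation (7) shows that

$$\max_n|v(X_n)-(N/n)^\alpha|\to0\quad\text{in probability}.\tag{20}$$

*The martingale part.* Take a corrected scale from Lemma 4 or 5. By (10), the difference between $\phi_k(X_{k+1})-\phi_k(X_k)$ and $-W_k/(kv(X_k))$ is at most

$$\frac CN\Bigl(o(1)(1+|W_k|)+|W_k|\min\bigl(1,|W_k|/(Nm)\bigr)\Bigr)$$

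in absolute value. By Condition 3, its conditional second moment is $o(N^{-2})$ uniformly. Together with (20) and Doob's inequality, this gives

$$\sum_{k=N}^{n-1}\bigl(\phi_k(X_{k+1})-P_k\phi_k(X_k)\bigr)=-(n/N)^\alpha S_{N,n}+o_1(N^{-1/2}).\tag{21}$$

*The centring.* By (10), the increments of $\phi_n$ between consecutive points of $\mathbb Z/N$ lie between $1/(2N)$ and $2/N$. So we can put $c_N=x$ and choose $c_n$ recursively so that

$$\Bigl|\phi_n(c_n)-\phi_N(x)+\sum_{k=N}^{n-1}\Bigl(\frac mk-(\phi_{k+1}-\phi_k)(c_k)\Bigr)\Bigr|\le\frac2N.\tag{22}$$

On the other hand, telescoping, (11) and (21) give

$$\phi_n(X_n)-\phi_N(y)+\sum_{k=N}^{n-1}\Bigl(\frac mk-(\phi_{k+1}-\phi_k)(X_{k+1})\Bigr)=-(n/N)^\alpha S_{N,n}+o_1(N^{-1/2}).$$

Put $D=\max_n|X_n-c_n|$, so that $|X_{k+1}-c_k|\le D+|W_k|/N$. Note also that $\phi_N(y)-\phi_N(x)=y-x+o(N^{-1/2})$. Subtracting (22) and using (10), we obtain

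$$\phi(X_n)-\phi(c_n)=y-x-(n/N)^\alpha S_{N,n}+o(1)D+o_1(N^{-1/2}),\tag{23}$$

where the factor $o(1)$ is bounded by a deterministic null sequence.

As $\phi'\ge\frac45$, it follows that $D\le C(N^{-1/2}+S_N^*)+o_1(N^{-1/2})$. Hence the term $o(1)D$ in (23) is itself $o_1(N^{-1/2})$.

By the mean value theorem, $X_n-c_n=v(u_n)(\phi(X_n)-\phi(c_n))$ with $|v(u_n)-v(X_n)|\le D/m$. By (20), the bounded variable $\max_n|v(u_n)-(N/n)^\alpha|$ tends to $0$ in $L^2$. Now (23), (5) and the Cauchy–Schwarz inequality give (19).

Under Condition A, Lemma 4 turns (22) into

$$\int_x^{c_n}m/\tilde M=-m\log(n/N)+o(N^{-1/2}).$$

The point $\theta_{\log(n/N)}(x)$ lies in $J$ by (8), and it satisfies this equation without error. It therefore differs from $c_n$ by $o(N^{-1/2})$. ∎

**Lemma 7.** *Assume A or B, and let $\eta>0$. There are $\varepsilon>0$, $N_0$, and increasing homeomorphisms $T_{N,n}$ of $\mathbb R$ $(N_0\le N\le n\le N')$, with $T_{N,N}$ the identity, having the following properties.*

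(i) *All difference quotients of $T_{N,n}$ lie between $e^{-\eta}(N/n)^\alpha$ and $e^\eta(N/n)^\alpha$. The quotient at $u,u'$ is $(N/n)^\alpha+o(1)$ as $N\to\infty$ and $u,u'\to0$, uniformly in $n$.*

(ii) *The quantity $\sqrt N\,E\bigl(\max_n|X_n-T_{N,n}(y)+S_{N,n}|\ \big|\ X_N=y\bigr)$ is at most $1$ for $|y|\le\varepsilon$. It tends to $0$ as $N\to\infty$ and $y\to0$.*

(iii) *Under Condition A, $T_{N,n}=\theta_{\log(n/N)}$ on $[-\varepsilon,\varepsilon]$.*

*Proof.* Lemmas 3 and 6 hold along every sequence. So their error terms are uniformly small for large $N$ and small $|x|$.

Under Condition A, define $T_{N,n}$ near $0$ by (iii). This map is continuous, and it is locally Lipschitz off $0$ with derivative $M(T_{N,n}(x))/M(x)$ almost everywhere. Thus (8) gives (i) near $0$, and (19) with $y=x$ gives (ii).

Otherwise, interpolate $x\mapsto E(X_n\mid X_N=x)$ linearly between the points of $N^{-1/2}\mathbb Z$. Taking expectations in (19) gives (i) near $0$, and then (19) gives (ii).

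In both cases use this definition on a small interval $[-\varepsilon,\varepsilon]$, and continue it with slope $(N/n)^\alpha$ outside. ∎

## 4. Proofs

*Proof of Theorem 1.* We first construct a deterministic family of curves, one of which the process follows. Then we compare these curves with the quantiles.

**Step 1. The curves.** Fix $\beta\in(\alpha,\frac12)$, and apply Lemma 7 with $e^\eta=(1+\delta/2)^{\beta-\alpha}$. Put $N_{j+1}=N_j'$, with $N_0$ so large that $N_{j+1}\ge(1+\delta/2)N_j$. Below, $n$ and $j$ are always related by $N_j\le n\le N_{j+1}$.

Define increasing homeomorphisms $x_n$ by $x_{N_0}(z)=z$ and $x_n=T_{N_j,n}\circ x_{N_j}$. By (i),

$$|x_n(z)-x_n(z')|\le C(l/n)^\beta|x_l(z)-x_l(z')|\qquad(l\ge n).\tag{24}$$

Put $\zeta_n=x_n^{-1}(X_n)$ and

$$\xi_j=1_{\{|X_{N_j}|\le\varepsilon\}}\max_n|X_n-T_{N_j,n}(X_{N_j})+S_{N_j,n}|,$$

$$D_j=\xi_j+4S_{N_j}^*,\qquad D_j^*=\sum_{i\ge j}(N_i/N_j)^\beta D_i.$$

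By (ii) and dominated convergence, $E\xi_j=o(N_j^{-1/2})$. Since $\beta<\frac12$, the sequence $\sqrt{N_j}D_j^*$ is the sum of a sequence tending to $0$ in $L^1$ and a sequence bounded in $L^2$. It is therefore uniformly integrable.

If $|X_{N_j}|\le\varepsilon$, and hence almost surely for all large $j$,

$$|x_n(\zeta_n)-x_n(\zeta_{N_j})|\le D_j.\tag{25}$$

By (24), $|\zeta_n-\zeta_{N_j}|\le CN_j^\beta D_j$, and these bounds are summable. So $\zeta_n$ has a finite limit $\zeta$ almost surely.

Put $d_n=X_n-x_n(\zeta)$. Summing (25) with the help of (24) gives $|d_n|\le CD_j^*$ for large $j$. By Markov's inequality and the Borel–Cantelli lemma,

$$d_n=O(n^{-1/2}\log^2n)\quad\text{almost surely}.\tag{26}$$

In particular, $x_n(\zeta)\to0$.

**Step 2. The fluctuation.** Write $N=N_j$. By (i) there are random $\eta_j\to0$ such that, for large $j$,

$$|d_n-(N/n)^\alpha d_N+S_{N,n}|\le\xi_j+\eta_jD_j^*.$$

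Equivalently,

$$|n^\alpha(d_n-R_n)-N^\alpha(d_N-R_N)|\le n^\alpha(\xi_j+\eta_jD_j^*).$$

We have $n^\alpha d_n\to0$ by (26). Also $n^\alpha R_n\to0$, as the tail of a convergent series. Summing over the blocks, we get

$$|d_n-R_n|\le C\sum_{i\ge j}(N_i/N_j)^\alpha(\xi_i+\eta_iD_i^*).$$

The bounds on $E\xi_i$ and $ED_i^*$ now give

$$X_n=x_n(\zeta)+R_n+o_P(n^{-1/2}).\tag{27}$$

**Step 3. The variable $U$.** Let $A\in\sigma(Y_1,Y_2,\dots)$, and let $\omega_n$ be $\mathcal F_n$-measurable with $|\omega_n|\le1$. Since $P(A\mid\mathcal F_n)\to1_A$ in $L^1$, Lemma 2 with $N=n$ gives

$$E\bigl(1_A\,\omega_ne^{it\sqrt nR_n}\bigr)=e^{-s^2t^2/2}E(1_A\,\omega_n)+o(1).\tag{28}$$

With $\omega_n=1$, this shows that $\sqrt nR_n$ is asymptotically $\mathcal N(0,s^2)$ and independent of $\zeta$.

Next take $A=\{\zeta=z\}$, $t=1$ and $\omega_n=\exp(-i\sqrt n(X_n-x_n(z)))$. By (27), the left side of (28) tends to $P(A)$. Hence $P(A)\le e^{-s^2/2}P(A)$, and so $P(A)=0$.

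Thus the distribution function $F$ of $\zeta$ is continuous, and $U=F(\zeta)$ is uniform. The distribution function of $\zeta_n$ is $F_n\circ x_n$, and it converges uniformly to $F$. Therefore $F_n(X_n)\to U$ almost surely.

**Step 4. The quantiles.** It remains to prove that

$$Q_n(U)-x_n(\zeta)=o_P(n^{-1/2}).\tag{29}$$

By Steps 1 and 3, we can choose $z_-<z_+$ with $x_n(z_\pm)\to0$ and with $P(z_-<\zeta<z_+)$ as close to $1$ as we like. Let $\bar z$ be the point of $[z_-,z_+]$ nearest to $z$, and put

$$V_n=\sqrt n\,x_n(\bar\zeta_n),\qquad V_n'=\sqrt n\,x_n(\bar\zeta).$$

We first show that $V_n-V_n'$ is uniformly integrable. Let $j$ be so large that $|x_l(z_\pm)|<\varepsilon/3$ for all $l\ge N_j$. We claim that, with $N=N_j$, we always have

$$|x_n(\bar\zeta_n)-x_n(\bar\zeta_N)|\le D_j.$$

For $|X_N|\le\varepsilon$ this follows from (25). If $X_N>\varepsilon$, the left side is less than $\varepsilon$, and it vanishes unless $X_n<\varepsilon/3$. But $C_0\delta\le\frac14$ implies

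$$\max_n|X_n-X_N|\le\tfrac13|X_N|+\tfrac43S_N^*,$$

so $X_n<\varepsilon/3$ forces $4S_N^*\ge\varepsilon$. The case $X_N<-\varepsilon$ is symmetric, and the claim follows. Summing as in Step 1 gives $|V_n-V_n'|\le C\sqrt nD_j^*$, which proves uniform integrability.

Let $\mathcal W$ be the Wasserstein distance of order one. It equals the supremum of the differences of expectations of $1$-Lipschitz functions. It also equals the $L^1$ distance between the quantile functions. We show that $\mathcal W(V_n,V_n')\to0$.

Fix an integer $p\geq1$, and now put $N=N_{j-p}$. Pass to a subsequence along which $n/N\to\lambda$. Then $\lambda\ge(1+\delta/2)^p$. By (i) and (27),

$$x_n(\zeta)-x_n(\zeta_N)=-\bigl((N/n)^\alpha+o(1)\bigr)d_N=-(N/n)^\alpha R_N+o_P(n^{-1/2}).$$

So, with $B_n=\sqrt n\,x_n(\zeta_N)$,

$$\sqrt nX_n=B_n-\sqrt nS_{N,n}+o_P(1),\qquad\sqrt n\,x_n(\zeta)=B_n-\sqrt n(S_{N,n}+R_n)+o_P(1).$$

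Let $I_n$ be the indicator of $\{z_-<\zeta_N<z_+\}$. Since $\zeta$ has no atoms, the following holds with probability tending to $1$: either $I_n=1$ and neither $\zeta_n$ nor $\zeta$ is truncated, or $I_n=0$ and $V_n=V_n'$. Thus, for $1$-Lipschitz $g$,

$$g(V_n)-g(V_n')=I_n\Bigl(g(B_n-\sqrt nS_{N,n})-g\bigl(B_n-\sqrt n(S_{N,n}+R_n)\bigr)\Bigr)+o_P(1),$$

where the error has a bound independent of $g$. The error is also dominated by the uniformly integrable sequence $|V_n-V_n'|+\sqrt n|R_n|$. Hence it tends to $0$ in $L^1$, uniformly in $g$.

Both $I_n$ and $B_n$ are $\mathcal F_N$-measurable. Conditioning on $\mathcal F_N$ therefore bounds $\mathcal W(V_n,V_n')$, up to $o(1)$, by the expected $\mathcal W$-distance between the two conditional laws of Lemma 2. Their second moments are bounded, so this expectation converges to the distance between the two normal limits. That distance is at most

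$$s\Bigl(\sqrt{\lambda^{1-2\alpha}}-\sqrt{\lambda^{1-2\alpha}-1}\Bigr)\le s\lambda^{\alpha-1/2}\le s(1+\delta/2)^{p(\alpha-1/2)}.$$

As $p$ is arbitrary, $\mathcal W(V_n,V_n')\to0$.

Let $\bar Q_n$ be $Q_n$ truncated to $[x_n(z_-),x_n(z_+)]$. The quantile formula for $\mathcal W$ gives

$$\sqrt n\,E|\bar Q_n(U)-x_n(\bar\zeta)|\to0.$$

On $\{z_-<\zeta<z_+\}$, inequality (24) shows that the distance from $x_n(\zeta)$ to $x_n(z_\pm)$ is at least a positive random multiple of $n^{-\beta}$. So on this event $\bar Q_n(U)=Q_n(U)$, outside a set of probability tending to $0$. This proves (29). Together with (27) and (28), it proves the theorem. ∎

*Proof of Theorem 2.* By (iii), $x_n(0)=0$. Since $\zeta\ne0$ almost surely, the points $y_n=x_n(\zeta)$ are nonzero and of one sign. They tend to $0$, so by (iii) the difference $\Phi(y_n)-\log n$ is eventually equal to a constant $\tau$.

Applying (8) on successive blocks gives $|M(y_n)|=n^{-\alpha+o(1)}$. By (26), $X_n-y_n=o(|M(y_n)|)$ almost surely. Since $|M(y_n)|\le C_0|y_n|$, the sign of $X_n$ is eventually that of $y_n$. By (3), $M(u)\sim M(y_n)$ uniformly for $u$ between $X_n$ and $y_n$. Hence $\Phi(X_n)-\Phi(y_n)\to0$. The last assertion of the theorem is (29). ∎

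In the two examples we use $\pi_n=\prod_{k<n}(1-\alpha/k)$, which is a positive constant times $n^{-\alpha}(1+O(1/n))$.

*Proof of Theorem 3.* Choose $p>0$ with $(1+2p)\alpha<\frac12$, and put $q=8/\alpha$. Let $a$ be smooth off $0$, with $0\le a\le\frac12$ and $a(x)=|x|^p$ near $0$. Put

$$M(x)=\alpha x+\Gamma(x),\qquad\Gamma(x)=\alpha x\,a(x)\sin|x|^{-q},\qquad\Gamma(0)=0.$$

Conditions 1–4 and B hold. We show that the oscillation is negligible for the process, but not for the differential equation.

Since $\alpha/2\le M(x)/x<1$,

$$E(X_{n+1}^2\mid\mathcal F_n)\le\Bigl(1-\frac\alpha{2n}\Bigr)^2X_n^2+n^{-2}.$$

So $n^{\alpha/2}X_n^2+\sum_{k\ge n}(k+1)^{\alpha/2}k^{-2}$ is a positive supermartingale. Hence $EX_n^2$ is bounded and $X_n=O(n^{-\alpha/4})$ almost surely.

Integration by parts shows that $\Lambda(x)=\int_0^x\Gamma$ satisfies $|\Lambda(x)|\le C|x|^q$. Gaussian integration by parts then gives, almost surely,

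$$|E(\Gamma(X_{k+1})\mid\mathcal F_k)|=k\,|E(Y_k\Lambda(X_{k+1})\mid\mathcal F_k)|\le Ck(|X_k|^q+k^{-q})=O(1/k).$$

Thus $Y_k+\Gamma(X_k)$ is the sum of two martingale difference sequences with bounded variances and a term $O(1/k)$. So $\sum k^{-1/2-\varepsilon}(Y_k+\Gamma(X_k))$ converges almost surely for every $\varepsilon>0$. Partial summation in

$$\frac{X_n}{\pi_n}=X_1-\sum_{k<n}\frac{Y_k+\Gamma(X_k)}{k\pi_{k+1}}$$

gives a random variable $Z$ such that, for every $\varepsilon>0$,

$$X_n=Zn^{-\alpha}+O(n^{-1/2+\varepsilon})\quad\text{almost surely}.\tag{30}$$

On $\{Z=0\}$, relations (26) and (30) give $x_n(\zeta)=o(n^{-\beta})$. By (24), at most one value of $\zeta$ has this property. As $\zeta$ has no atoms, $Z\ne0$ almost surely.

On the other hand,

$$(1+a\sin t)^{-1}=1-a\sin t+\tfrac12a^2-\tfrac12a^2\cos2t+O(a^3).$$

In the integral defining $\Psi$, the oscillating terms contribute $O(|x|^{p+q})$, and $q>p$. Therefore

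$$\Psi(x)=x\Bigl(1+(1+o(1))\frac{|x|^{2p}}{4p}\Bigr)\qquad(x\to0).$$

Every solution of $y'=-M(y)$ satisfies $\Psi(y(t))=ze^{-\alpha t}$ for some real $z$. Hence

$$y(\log n)=zn^{-\alpha}-(1+o(1))\frac{z|z|^{2p}}{4p}\,n^{-(1+2p)\alpha}.$$

By (30), $|X_n-y(\log n)|$ is of exact order $n^{-\alpha}$ if $z\ne Z$, and of exact order $n^{-(1+2p)\alpha}$ if $z=Z$. In both cases its product with $\sqrt n$ tends to infinity. ∎

*Proof of Theorem 4.* We arrange that the position $X_n$ reveals both $n$ and $Y_1$. Fix $0<p<\frac12-\alpha$. For $c\in(0,\frac12)$ put

$$\alpha_1=\alpha,\qquad\alpha_n=\alpha+cn^{-p}\quad(n\ge2),\qquad\pi_n^*=\prod_{k<n}(1-\alpha_k/k).$$

For $n\ge3$, $\pi_n^*$ is strictly decreasing in $c$. So we can fix $c$ such that $\pi_n^*\ne\pi_l$ for all $n\ge3$ and all $l$.

Run (1) with $M(X_n)$ replaced by $\alpha_nX_n$ if $Y_1=1$, and by $\alpha X_n$ if $Y_1=-1$. Each of the finitely many possible values of $X_n$ is an affine function of $X_1$, with slope $\pi_n^*$ or $\pi_n$ respectively. For $n\ge2$ give such a value the label $(n,Y_1)$, and give $X_1$ a label of its own.

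Values with different labels are different affine functions. Indeed, their slopes differ, except for the two values of $X_2$, which differ by $2$. So for $X_1$ outside a countable set, values with different labels are distinct, and none is zero. Fix such an $X_1$.

Define $M(x)=\alpha_nx$ at the points labelled $(n,1)$, and $M(x)=\alpha x$ elsewhere. Each label is carried by finitely many nonzero points, and $\alpha_n\to\alpha$. Hence $M'(0)=\alpha$, and Conditions 2 and 4 hold. The process (1) for this $M$ is the one just described.

The sequence $\pi_n^*$ is a constant times $n^{-\alpha}(1+(c/p+o(1))n^{-p})$. Solving the two linear recursions shows that $n^\alpha X_n\to Z$ almost surely and that

$$X_n=Zn^{-\alpha}\Bigl(1+1_{\{Y_1=1\}}\bigl(c/p+o(1)\bigr)n^{-p}\Bigr)+O_P(n^{-1/2}).\tag{31}$$

Given $Y_1$, the variable $Z$ is a constant plus $\sum_{k\ge2}b_kY_k$, where $|b_k|$ is of exact order $k^{\alpha-1}$. For large $|t|$, the modulus of its conditional characteristic function is at most

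$$\prod_{k:\,|tb_k|\le1}e^{-t^2b_k^2/2}\le\exp\bigl(-c'|t|^{1/(1-\alpha)}\bigr)$$

with some $c'>0$. Since $1/(1-\alpha)>1$, both conditional laws have densities that are entire functions. Both are thus equivalent to Lebesgue measure, and so $Y_1$ is not almost surely a function of $Z$. Moreover, $Z$ has a continuous distribution function $F$, and $F_n(X_n)\to U=F(Z)$ almost surely.

Suppose that $X_n-g_n(U)=O_P(n^{-1/2})$. As $p+\alpha<\frac12$, relation (31) gives

$$n^p\bigl(n^\alpha g_n(F(Z))-Z\bigr)\to\frac cp\,Z\,1_{\{Y_1=1\}}\quad\text{in probability}.$$

Since $Z\ne0$ almost surely, this makes $Y_1$ a function of $Z$, a contradiction. ∎
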